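# Minimax Rates for Well-Conditioned and Sparse Covariance Estimation with Sub-Gaussian Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a $p\times p$ covariance matrix with bounded spectrum and at most $s$ non-zero off-diagonal entries from $n$ observations whose individual coordinates are sub-gaussian. For this model Maurya (2016) gave the operator norm rate $\sqrt{(s+1)\log p/n}$ and described it as minimax. We show that the minimax rate, capped at a constant, is

$$\sqrt{\frac{s\log(ep/s)}{n}}\ \ \text{for } s\le p,\qquad \sqrt{\frac{p\log(es/p)}{n}}\ \ \text{for } p\le s\le \frac{p^{3/2}}{\log^{12}(ep)},\qquad \sqrt{\frac{p\log^2 p}{n}}\ \ \text{for } s\ge (p\log (ep))^{3/2}.$$

In the remaining window around $s=p^{3/2}$ our bounds differ by at most a factor of order $\sqrt{\log p}$. Gaussian distributions are not least favourable once $s/p\to\infty$. The rates are attained by one estimator that does not use $s$, is well-conditioned, and with high probability has no more non-zero entries than the true matrix. We also determine the optimal error at every confidence level up to logarithmic factors. At high confidence it is smaller than the existing bounds by a power of $p$.

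## 1. Introduction

Principal component analysis, discriminant analysis and many other multivariate methods start from an estimate of a covariance matrix. When there are many variables, the estimate should be sparse, so that it can be interpreted, and well-conditioned, so that it can be inverted. This paper asks how accurate such an estimate can be.

Eigenvalue shrinkage gives well-conditioned estimates [Ledoit and Wolf (2004)]. Thresholding gives sparse ones [Bickel and Levina (2008), El Karoui (2008), Rothman et al. (2009)]. Rothman (2012) and Xue et al. (2012) combine sparsity with positive definiteness. The joint penalty (JPEN) estimator of Maurya (2016) combines an $\ell_1$ penalty with a penalty on the variance of the eigenvalues. Theorem 3.1 of that paper assumes sub-gaussian coordinates, a bounded spectrum and at most $s$ non-zero off-diagonal entries. For the correlation and covariance matrices it states

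$$\|\hat R-R_0\|_F=O_P\Big(\sqrt{s\log p/n}\Big),\qquad \|\hat\Sigma-\Sigma_0\|=O_P\Big(\sqrt{(s+1)\log p/n}\Big).\tag{1.1}$$

The second rate is called minimax there, by comparison with the rate for matrices having $\sqrt s$ non-zero entries per row. That rate is due to Cai and Zhou (2012). Such matrices can have $p\sqrt s$ non-zero entries in all, so the comparison does not give a lower bound for the model of (1.1).

To our knowledge, the best existing upper bounds for this model at confidence $1-e^{-x}$ are

$$\sqrt{\frac{s(\log p+x)}{n}}\qquad\text{and}\qquad\sqrt{\frac{p\log p\,(\log p+x)}{n}}.\tag{1.2}$$

The first comes from thresholding. The second ignores sparsity and comes from matrix concentration [Rudelson (1999), Tropp (2015), Minsker (2018)]. Sharper results are known for Gaussian data, such as that of Deshpande and Montanari (2016) for the spiked model, and the lower bound of Cai and Zhou (2012) is also Gaussian. But a vector with sub-gaussian coordinates and bounded covariance can have linear combinations with very large kurtosis. For such vectors, Rudelson and Vershynin (2006) and Kuchibhotla and Chakrabortty (2022) bound the error of square submatrices of the sample covariance matrix. It is also known that the sample covariance matrix may need a logarithmic oversampling factor [Vershynin (2012)]. These results do not identify the minimax rate.

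In this paper we improve on (1.1) and on the minimum of the two bounds in (1.2), with no additional assumption on the distribution. We also prove lower bounds that match outside a polylogarithmic window of values of $s$.

Section 2 defines the estimator. Section 3 states the upper and lower bounds. Section 4 comments on computation, and Section 5 summarizes. The proofs are in Appendix A.

**Notation:** Throughout, $p\ge2$, $2\le s\le p^2$ and $L=\log(ep)$. For a vector $v$, $|v|$ is its Euclidean norm. For a matrix $M$, $\|M\|$ and $\|M\|_F$ are its operator and Frobenius norms, and $\|M\|_0$ is its number of non-zero entries. Its diagonal and off-diagonal parts are $M^+$ and $M^-$. Let $U_a$ be the set of vectors with $|u|\le1$ and at most $a$ non-zero coordinates, and put

$$\|M\|_{a,b}=\sup_{u\in U_a,\ v\in U_b}|u^TMv|.$$

This is the largest operator norm of an $a\times b$ submatrix. We write $\log_+t=\max(\log t,0)$ and $s\wedge p=\min(s,p)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $\tau,\kappa$ of the model.

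## 2. Background and Problem Set-up

We observe $n$ independent copies $X^{(1)},\dots,X^{(n)}$ of a mean zero vector $X\in\mathbb R^p$ with covariance matrix $\Sigma_0$ and correlation matrix $R_0$. The sample covariance matrix is $S=n^{-1}\sum_tX^{(t)}X^{(t)T}$. Two constants are fixed: $\tau>1$ controls the tails of the coordinates, and $\kappa>1$ controls the spectrum.

Thresholding uses only the accuracy of individual entries. Errors of size $\sqrt{L/n}$ in $s$ entries can add up to $\sqrt{sL/n}$ in operator norm. We prevent this by requiring the estimate to fit the data on submatrices of every shape.

### 2.1 Proposed Estimator

Fix a confidence parameter $x\ge3$, and let $k$ be the smallest odd integer with $k\ge8(x+2L)$. For $1\le a,b\le p$ define

$$\mu_{a,b}=\min\Big\{b\log(ea)\log(ep/b)+a^3L^4,\ \ (a+b)L^6,\ \ pL+aL^9,\ \ pL^2\Big\}.\tag{2.1}$$

Put $\gamma_{1,1}=k$, and $\gamma_{a,b}=\mu_{a,b}+aLk$ for all other pairs.

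If $k\le n$, form $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations, with sample covariance matrices $S_1,\dots,S_k$. Let $\operatorname{med}(u,v)$ be the median of the numbers $u^TS_lv$. Let $\mathcal C$ be the set of symmetric matrices $M$ with spectrum in $[1/\kappa,\kappa]$ such that

$$|u^TMv-\operatorname{med}(u,v)|\le C_0\sqrt{\gamma_{a,b}/n}\quad\text{whenever }\gamma_{a,b}\le n,\ u\in U_a,\ v\in U_b.\tag{2.2}$$

The constant $C_0=C_0(\tau,\kappa)$ is fixed in Lemma 3.2. If $k>n$, condition (2.2) is empty. The estimator is

$$\hat\Sigma=\operatorname*{arg\,min}_{M\in\mathcal C}\|M^-\|_0.\tag{2.3}$$

Ties are broken by a fixed ordering of the supports and then by the smallest Frobenius norm. If $\mathcal C$ is empty, we set $\hat\Sigma=I$. Thus $\hat\Sigma$ always has spectrum in $[1/\kappa,\kappa]$. We write $\hat R$ for its correlation matrix.

Selecting a parsimonious element of a confidence set is familiar from the Dantzig selector [Candès and Tao (2007)]. The uniform use of medians of means is due to Lugosi and Mendelson (2019).

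### 2.2 Our Contribution

**i)** We find the minimax operator norm rate for the model of (1.1), up to constants, for all $n$ and $p$ and for all $s$ outside a polylogarithmic window around $p^{3/2}$.

**ii)** We construct non-Gaussian distributions that are strictly harder than all Gaussian ones. They produce a second change of regime at $s\approx p^{3/2}$, in addition to the one at $s=p$.

**iii)** We find the optimal dependence on the confidence level up to logarithmic factors. It includes a regime with error $(sx)^{1/3}/\sqrt n$.

## 3. Analysis of the Method

### 3.1 Covariance Matrix Estimation

The assumptions are those of Maurya (2016).

**A0.** $X$ has mean zero, and $\mathbb P(|X_i|>t\sqrt{\Sigma_{0ii}})\le e^{-t^2/(2\tau)}$ for all $i$ and all $t\ge0$.

**A1.** $\|\Sigma_0^-\|_0\le s$.

**A2.** All eigenvalues of $\Sigma_0$ lie in $[1/\kappa,\kappa]$.

The rates are expressed through

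$$\psi=(s\wedge p)\big(1+|\log(s/p)|\big),\qquad \Psi_j=\min\big\{sL,\ \psi+s^{2/3}L^j,\ pL^2\big\}.$$

The first lemma bounds the sampling error on rectangular submatrices. The second shows that $\mathcal C$ is a confidence set. The third shows that a sparse matrix obeying these submatrix bounds has small operator norm.

**Lemma 3.1.** *Under A0 and A2, if $\mu_{a,b}\le n$, then $\mathbb E\|S-\Sigma_0\|_{a,b}\lesssim\sqrt{\mu_{a,b}/n}$.*

**Lemma 3.2.** *There is $C_0=C_0(\tau,\kappa)$ such that, under A0 and A2, $\mathbb P(\Sigma_0\in\mathcal C)\ge1-e^{-x}$.*

**Lemma 3.3.** *Let $M$ be symmetric with zero diagonal. Suppose that $\|M\|_0\le2s$ and $\|M\|_{a,b}^2\le\gamma_{a,b}$ for all $a,b$. Put $\nu=L^9+Lk$. Then for every integer $h$ with $\sqrt s\le h\le p$,*

$$\|M\|^2\lesssim\psi+h\nu+\mathbf 1\{h<p\}\,Ls^2/h^2.$$

**Theorem 3.1.** *Let $3\le x\le3L$ and $n\ge1$. Under A0, A1 and A2, with probability at least $1-e^{-x}$ we have $\|\hat\Sigma^-\|_0\le\|\Sigma_0^-\|_0$ and*

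$$\|\hat R-R_0\|_F\lesssim\sqrt{\frac{s\log(ep^2/s)}n},\qquad\|\hat\Sigma-\Sigma_0\|\lesssim\min\Big\{1,\sqrt{\frac{\Psi_9}n}\Big\}.$$

To state optimality, let $\mathcal R_x$ be the minimax quantile of the error, in the terminology of Ma et al. (2024). It is the infimum of all $r$ for which some estimator $\tilde\Sigma$ satisfies $\mathbb P(\|\tilde\Sigma-\Sigma_0\|>r)\le e^{-x}$ under every distribution obeying A0–A2. The estimator $\tilde\Sigma$ may depend on $s$ and need not be sparse.

**Theorem 3.2.** *For all $x\ge3$ and $n\ge1$, we have $\mathcal R_x\gtrsim\min\{1,\sqrt{\Psi_1/n}\}$.*

**Corollary 3.1.** *Let $3\le x\le3L$. Then*

$$\mathcal R_x^2\asymp\begin{cases}\min\{1,\ s\log(ep/s)/n\},& s\le p,\\ \min\{1,\ p\log(es/p)/n\},& p\le s\le p^{3/2}/L^{12},\\ \min\{1,\ pL^2/n\},& s\ge(pL)^{3/2},\end{cases}$$

*and $\hat\Sigma$ attains these rates. For all other $s$, the bounds on $\mathcal R_x$ in Theorems 3.1 and 3.2 differ by a factor of at most $C\sqrt L$.*

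**Remarks. 1.** The bounds of Theorem 3.1 are never of larger order than (1.1). The table gives the order of $n$ times the squared operator norm error, for $s=p^\alpha$ with fixed $\alpha$ and $n$ large.

| | $\alpha<1$ | $\alpha=1$ | $1<\alpha<3/2$ | $3/2<\alpha\le2$ |
|---|---|---|---|---|
| Bound (1.1) | $sL$ | $pL$ | $sL$ | $sL$ |
| Better bound in (1.2) | $sL$ | $pL$ | $pL^2$ | $pL^2$ |
| Minimax rate | $sL$ | $p$ | $pL$ | $pL^2$ |

So the operator norm rate in (1.1) is optimal for $s\le p^{1-\varepsilon}$, and it is not optimal for $s\ge p^{1-o(1)}$. For $s\asymp p$, consistent estimation is possible exactly when $n/p\to\infty$, whereas (1.1) and (1.2) require $n/(p\log p)\to\infty$.

**2.** If all linear combinations of $X$ are uniformly sub-gaussian and $n\ge p$, then $S$ has error of order at most $\sqrt{p/n}$. Theorem 3.2 shows that under A0 no estimator has this accuracy when $s/p$ and $n/p$ tend to infinity.

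**3.** The factor $\log(ep^2/s)$ in the Frobenius bound is the usual one from sparse vector estimation. We include it to show that one estimator improves both parts of (1.1).

### 3.2 Estimation at Every Confidence Level

Define

$$h_x=\min\Big\{p,\ \max\big(s^{1/2},\,(s^2/x)^{1/3}\big)\Big\},\qquad\text{so that}\qquad h_xx\asymp\min\big\{px,\ (sx)^{2/3}+\sqrt s\,x\big\}.$$

**Theorem 3.3.** *Let $x\ge3$ and $n\ge1$. Under A0, A1 and A2, with probability at least $1-e^{-x}$ we have $\|\hat\Sigma^-\|_0\le\|\Sigma_0^-\|_0$ and*

$$\|\hat\Sigma-\Sigma_0\|^2\lesssim\min\Big\{1,\ \frac{\psi+h_x(L^9+Lx)}n\Big\}.$$

*Conversely,*

$$\mathcal R_x^2\gtrsim\min\Big\{1,\ \frac{\psi+h_xx}{n}\Big\}.$$

**Remark.** Take $s=p$ and $x=\sqrt p/L^2$, with $p$ large. The error of $\hat\Sigma$ is still $O(\sqrt{p/n})$. Both bounds in (1.2) are then of order $p^{3/4}/\sqrt n$, up to logarithms.

### 3.3 Estimation of the Inverse Covariance Matrix

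For symmetric $A,B$ with spectrum in $[1/\kappa,\kappa]$,

$$\kappa^{-2}\|A-B\|\le\|A^{-1}-B^{-1}\|\le\kappa^2\|A-B\|.$$

Any estimator of $\Sigma_0^{-1}$ can be replaced by a nearest matrix of this kind, which at most doubles its error. Hence all the operator norm bounds above, upper and lower, also hold for estimating $\Sigma_0^{-1}$, with $\hat\Sigma^{-1}$ as the estimator. Sparsity is still imposed on $\Sigma_0$ here, not on its inverse.

## 4. Computation

Problem (2.3) involves a search over supports and submatrices, and we do not have a polynomial time algorithm for it. At fixed confidence, Theorem 3.2 shows that simple methods suffice at the two ends of the range. For $s\le p^{1-\varepsilon}$, thresholding is optimal. For $s\ge(pL)^{3/2}$ and $n\ge pL^2$, the sample covariance matrix is optimal by Lemma 3.1.

## 5. Summary

Under sub-gaussian coordinates, a bounded spectrum and total sparsity $s$, the minimax operator norm rate changes form at $s=p$ and at $s\approx p^{3/2}$. One sparse and well-conditioned estimator attains it in all three regimes without knowing $s$. We leave open the exact logarithmic factors for $p^{3/2}/L^{12}<s<(pL)^{3/2}$ and in Theorem 3.3. We also do not know whether the rates can always be attained in polynomial time.

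## Appendix A.

We use symmetrization, contraction, Bernstein's inequality and the bounded differences inequality as in Boucheron et al. (2013). We also use the following three results, in which $C$ is an absolute constant. The $\varepsilon_l$ are independent random signs and the $g_l$ are independent standard normal variables.

**(T1)** *Talagrand's inequality* [Boucheron et al. (2013), Theorem 12.5]. Let $\xi_1,\dots,\xi_n$ be i.i.d. Let $F=\sup_f\sum_tf(\xi_t)$ over a separable class of centred functions with $|f|\le B$ and variance at most $\sigma^2$. Then

$$\mathbb P\big(F>2\mathbb EF+C\sigma\sqrt{ny}+CBy\big)\le e^{-y}.$$

**(T2)** *Matrix concentration* [Tropp (2015), Theorems 4.1.1 and 6.1.1]. For fixed symmetric $p\times p$ matrices $A_l$,

$$\mathbb E\Big\|\sum g_lA_l\Big\|\le C\Big(L\Big\|\sum A_l^2\Big\|\Big)^{1/2}.$$

For independent centred symmetric $p\times p$ matrices $Y_t$ with $\|Y_t\|\le B$,

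$$\mathbb E\Big\|\sum Y_t\Big\|\le C\Big(L\Big\|\sum\mathbb EY_t^2\Big\|\Big)^{1/2}+CBL.$$

**(T3)** *The Rudelson–Vershynin lemma* [Rudelson and Vershynin (2006), Lemma 3.5]. If $z_1,\dots,z_m\in\mathbb R^q$ satisfy $\|z_l\|_\infty\le K$, and $a\le q$, then

$$\mathbb E\Big\|\sum\varepsilon_lz_lz_l^T\Big\|_{a,a}\le CK\sqrt a\,\log^2(2mq)\Big\|\sum z_lz_l^T\Big\|_{a,a}^{1/2}.$$

The cited lemma concerns principal submatrices. The form above follows by scaling, padding with zeros, and the inequalities $\|M\|_{a,a}\le\max_{|T|\le2a}\|M_{TT}\|\le2\|M\|_{a,a}$.

### Proof of Lemma 3.1

We treat each of the four terms of (2.1) separately, assuming that this term is at most $n$.

*Step 1: truncation.* Put $K^2=10\tau\kappa L$ and $W=X\mathbf 1\{\|X\|_\infty\le K\}$. By A0 and A2, $\mathbb P(\|X\|_\infty>K)\le p^{-4}$ and $\mathbb E|X|^8\lesssim p^4$. Cauchy–Schwarz gives

$$\mathbb E|X|^4\mathbf 1\{\|X\|_\infty>K\}\lesssim1.\tag{A.1}$$

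Let $S_W=n^{-1}\sum_tW^{(t)}W^{(t)T}$ and $Z=\sqrt n(S_W-\mathbb ES_W)$. By (A.1), $\mathbb E\|\sqrt n(S-\Sigma_0)-Z\|_F^2\lesssim1$. So it suffices to bound $\mathbb E\|Z\|_{a,b}$.

We have $\mathbb ES_W\preceq\Sigma_0$, and $\langle u,W\rangle^2\le aK^2$ for $u\in U_a$. Together with (A.1), this gives

$$\mathbb E\langle u,W\rangle^2\langle v,W\rangle^2\le\mathbb E\langle u,X\rangle^2\langle v,X\rangle^2\lesssim aL\qquad(u\in U_a,\ |v|\le1).\tag{A.2}$$

*Step 2: the fourth term.* Since $|W|^2\le pK^2$, (T2) gives, for every $n$,

$$\mathbb E\|Z\|\lesssim\sqrt{pL^2}+pL^2/\sqrt n.\tag{A.3}$$

This is $O(\sqrt{pL^2})$ when $pL^2\le n$.

*Step 3: the first term.* Here $b\le n$. Fix $u\in U_a$. Since $\mathbb E\langle u,X\rangle^4\lesssim a^2$, for every $j$ and $T>0$,

$$\mathbb EX_j^2\langle u,X\rangle^2\le\kappa T^2+Ca\big(\mathbb EX_j^4\mathbf 1\{|X_j|>T\}\big)^{1/2}\le\kappa T^2+Cae^{-cT^2}.$$

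Taking $T^2=c^{-1}\log(ea)$ bounds the left side by $C\log(ea)$. Also $|W_j\langle u,W\rangle|\le\sqrt aK^2$. Bernstein's inequality therefore gives, for $q\ge2$,

$$\big(\mathbb E|(Zu)_j|^q\big)^{1/q}\lesssim\sqrt{q\log(ea)}+qL\sqrt{a/n}.$$

Let $\phi(u)=\sup_{v\in U_b}v^TZu$. By Hölder's inequality, $\phi(u)\le b^{1/2-1/q}(\sum_j|(Zu)_j|^q)^{1/q}$. Taking $q=2\log(ep/b)$ and using $b\le n$, we get

$$\mathbb E\phi(u)\lesssim\sqrt{b\log(ea)\log(ep/b)}+\sqrt aL^2.$$

Apply (T1) with the variance bound (A.2) and $B=2\sqrt{ab}K^2$. As $b\le n$, for $y\ge1$,

$$\mathbb P\big(\phi(u)>2\mathbb E\phi(u)+C\sqrt a\,Ly\big)\le e^{-y}.$$

Take a $1/2$-net of the unit ball of each $a$-dimensional coordinate subspace. Their union has at most $(5p)^a$ points, and $\|Z\|_{a,b}$ is at most twice the maximum of the seminorm $\phi$ over it. A union bound and integration over $y$ give

$$\mathbb E\|Z\|_{a,b}\lesssim\sqrt{b\log(ea)\log(ep/b)}+a^{3/2}L^2.$$

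*Step 4: reduction to a short Gaussian series.* This step avoids factors of $\log n$. By symmetrization, $\mathbb E\|Z\|_{a,b}\lesssim\mathbb E\|G_0\|_{a,b}$, where $G_0=n^{-1/2}\sum_tg_tW^{(t)}W^{(t)T}$.

Condition on the data. The law of $G_0$ depends only on the fourth moments of the empirical distribution of the $W^{(t)}$. By Carathéodory's theorem, some distribution $\sum_r\pi_r\delta_{w_r}$ on at most $p^4+p^2+1\le2p^4$ of these points has the same second and fourth moments.

Let $m=\lceil2p^6K^4\rceil$. List each $w_r$ exactly $\lfloor m\pi_r\rfloor$ times, and add zero vectors to obtain $z_1,\dots,z_m$. Put

$$G=m^{-1/2}\sum_lg_lz_lz_l^T,\qquad S_z=m^{-1}\sum_lz_lz_l^T\preceq S_W.$$

Then $G_0$ has the law of $G+G_1$, where

$$G_1=\sum_r\big(\pi_r-\lfloor m\pi_r\rfloor/m\big)^{1/2}\tilde g_rw_rw_r^T$$

and the $\tilde g_r$ are further independent standard normal variables. Write $\mathbb E_g$ for expectation given the data. We have $\mathbb E_g\|G_1\|_F^2\le2p^6K^4/m\le1$, and hence

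$$\mathbb E_g\|G_0\|_{a,b}\le1+\mathbb E_g\|G\|_{a,b}.$$

Now $\log m\lesssim L$. By the contraction principle, replacing signs by normal variables in (T3) costs a factor $\mathbb E\max_l|g_l|\lesssim\sqrt L$. Thus

$$\mathbb E_g\|G\|_{a,a}\lesssim\sqrt a\,L^3\,\|S_z\|_{a,a}^{1/2}.\tag{A.4}$$

The same bound holds for any $m$ vectors in $\mathbb R^{2p}$ with coordinates bounded by $K$. For positive semidefinite $M$ we have $\|M\|_{a,a}=\sup_{u\in U_a}u^TMu$. In particular, $\|S_z\|_{a,a}\le\|S_W\|_{a,a}$.

*Step 5: the second term.* By monotonicity we may replace both $a$ and $b$ by their maximum, which we call $a$. Then $aL^6\le n$. By Step 4, $\zeta=\mathbb E\|Z\|_{a,a}$ satisfies

$$\zeta\lesssim1+\sqrt aL^3(\kappa+\zeta/\sqrt n)^{1/2}.$$

Solving this inequality gives

$$\mathbb E\|Z\|_{a,a}\lesssim\sqrt aL^3\quad\text{and}\quad\mathbb E\|S_W\|_{a,a}\lesssim1\qquad\text{whenever }aL^6\le n.\tag{A.5}$$

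*Step 6: the third term.* We may take $b=p$. Condition on the data again. We have $\|G\|_{a,p}^2=\|G^2\|_{a,a}$ and $\mathbb E_gG^2\preceq pK^2S_z$.

Let $G'$ be an independent copy of $G$. The pair $(G+G',G-G')/\sqrt2$ has the law of $(G,G')$. Therefore $G^2-G'^2$ has the law of $GG'+G'G$. By Jensen's inequality,

$$\mathbb E_g\|G\|_{a,p}^2\le pK^2\|S_z\|_{a,a}+2\,\mathbb E_g\|GG'\|_{a,a}.\tag{A.6}$$

Fix $G'\ne0$ and define

$$\Lambda=\|G'\|+K^{-1}\max_l\|G'z_l\|_\infty,\qquad y_l=(z_l,\ G'z_l/\Lambda)\in\mathbb R^{2p}.$$

Then $\|y_l\|_\infty\le K$ and $\|m^{-1}\sum y_ly_l^T\|\le2\|S_z\|$. Moreover, $GG'/\Lambda$ is an off-diagonal block of $m^{-1/2}\sum g_ly_ly_l^T$. By (A.4), the expectation of $\|GG'\|_{a,a}$ over $G$ is at most $C\Lambda\sqrt aL^3\|S_z\|^{1/2}$.

Next we average over $G'$. By (T2), $\mathbb E_g\|G'\|\lesssim K(pL\|S_z\|)^{1/2}$. Each coordinate of $G'z_l$ is normal with variance at most $K^2z_l^TS_zz_l\le pK^4\|S_z\|$, and there are $mp$ such coordinates. Hence $\mathbb E_g\Lambda\lesssim L(p\|S_z\|)^{1/2}$. Now (A.6) becomes

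$$\mathbb E_g\|G\|_{a,p}^2\lesssim pL\,\|S_W\|_{a,a}+\sqrt{ap}\,L^4\,\|S_W\|.$$

Since $pL+aL^9\le n$, (A.5) gives $\mathbb E\|S_W\|_{a,a}\lesssim1$, and (A.3) gives $\mathbb E\|S_W\|\lesssim L$. Consequently,

$$(\mathbb E\|Z\|_{a,p})^2\lesssim pL+\sqrt{ap}\,L^5\lesssim pL+aL^9.\qquad\blacksquare$$

### Proof of Lemma 3.2

This is the median-of-means argument of Lugosi and Mendelson (2019). Fix $(a,b)$ with $\gamma_{a,b}\le n$. Put $\zeta=\mathbb E\|S-\Sigma_0\|_{a,b}$, and let $\sigma^2$ be the largest variance of $\langle u,X\rangle\langle v,X\rangle$ over $U_a\times U_b$. Then

$$\zeta+\sigma\sqrt{k/n}\lesssim\sqrt{\gamma_{a,b}/n}.$$

For $(a,b)\ne(1,1)$ this follows from Lemma 3.1 and (A.2). For $a=b=1$ the products $X_iX_j$ are sub-exponential. So $\sigma\lesssim1$, and $\zeta\lesssim\sqrt{L/n}$ by Bernstein's inequality, because $L\le k\le n$.

Choose $C_0$ so that $r=C_0\sqrt{\gamma_{a,b}/n}\ge\max\{128\zeta,\ 8\sigma\sqrt{k/n}\}$. Let $Y_l=u^T(S_l-\Sigma_0)v$ and $\varphi(y)=\min\{1,(2|y|/r-1)_+\}$. Each block has at least $n/(2k)$ observations, so Chebyshev's inequality gives $\mathbb E\varphi(Y_l)\le1/8$. Symmetrization, contraction and desymmetrization give

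$$\mathbb E\sup_{u,v}\frac1k\sum_l\big(\varphi(Y_l)-\mathbb E\varphi(Y_l)\big)\le\frac8r\,\mathbb E\Big\|\frac1k\sum_l(S_l-\Sigma_0)\Big\|_{a,b}\le\frac{16\zeta}r\le\frac18.$$

The middle inequality uses Jensen's inequality and the fact that the blocks contain at least half of the sample.

By the bounded differences inequality, $\sup_{u,v}k^{-1}\sum_l\varphi(Y_l)<1/2$ with probability at least $1-e^{-k/8}$. On this event, for every $(u,v)$, more than half of the $|Y_l|$ are below $r$. Thus $\Sigma_0$ satisfies (2.2) for this pair $(a,b)$. A union bound over the pairs finishes the proof, since $p^2e^{-k/8}\le e^{-x}$. $\blacksquare$

### Proof of Lemma 3.3

We split a vector according to the sizes of its coordinates, in the spirit of Friedman et al. (1989).

*Step 1: rows.* Let row $M_i$ have $d_i$ non-zero entries. Then $\sum d_i\le2s$, and $d_i\le s$ by symmetry. Since $|M_i|\le\|M\|_{1,d_i}$, the first term of (2.1) gives

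$$|M_i|^2\le d_i\log(ep/d_i)+\nu,\tag{A.7}$$

where the first summand is zero if $d_i=0$. Use $d\log(ep/d)\le d\log(p/t)+t$ with $t=s/a$. For every set $A$ of at most $a$ rows, we obtain

$$\sum_{i\in A}|M_i|^2\le2s\big(1+\log_+(ap/s)\big)+a\nu.\tag{A.8}$$

*Step 2: small coordinates.* Let $u$ be a unit vector with $\|M\|=|u^TMu|$. Write $u=u'+u''$, where $u'$ keeps the $h$ coordinates of largest magnitude. Then

$$\|M\|\le2\|M\|_{h,p}+|u''^TMu''|.$$

If $h=p$, then $u''=0$. Otherwise $\|u''\|_\infty\le h^{-1/2}$, and (A.7) gives

$$|u''^TMu''|\le\sum_i|u_i''|\sqrt{d_i/h}\,\big(\sqrt{d_iL}+\sqrt\nu\big)\le\frac{2s\sqrt L}h+\sqrt{\frac{2s\nu}h}.$$

Since $s/h\le h$, it remains to prove

$$\|M\|_{h,p}^2\lesssim\psi+h\nu.\tag{A.9}$$

If $s\le\sqrt p$, then $\psi\ge sL/2$, and (A.9) follows from (A.8) with $a=h$. If $s\ge p^{21/20}$, then $\psi\ge pL/20$, and (A.9) follows from the third term of (2.1). So assume $\sqrt p<s<p^{21/20}$.

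Put $\rho=\max(1,s/p)$, $\lambda=1+\log_+(p/s)$ and $a_0=\lceil\rho^3\rceil$. Then $s\lambda/\rho\le\psi$ and $a_0\le\lceil p^{3/20}\rceil\le h$. Take any $u\in U_h$ and rank its coordinates by magnitude. Its *head* consists of the first $a_0$ coordinates. For $a=a_0,2a_0,4a_0,\dots$ below $h$, let $w_a$ consist of the coordinates of ranks $a+1,\dots,2a$.

*Step 3: the head.* If $s\le p$, then $a_0=1$, and (A.7) gives $\|M\|_{1,p}^2\le\psi+\nu$. If $s>p$, the first term of (2.1) gives

$$\|M\|_{a_0,p}^2\le p\log(ea_0)+a_0^3L^4+a_0Lk\lesssim\psi+h\nu.$$

*Step 4: the dyadic pieces.* The vector $w_a$ is supported on a set $A$ of size at most $a$, and $\|w_a\|_\infty\le a^{-1/2}$. Put $b=\lceil s/\sqrt a\rceil$. Since $1\le s/\sqrt a\le s/\rho\le p$, we have $b\le\min(p,2s/\sqrt a)$.

Let $B$ index the $b$ rows with the largest $d_j$. Every other row has $d_j\le2s/b\le2\sqrt a$. By Cauchy–Schwarz and (A.8),

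$$|Mw_a|^2\le\gamma_{a,b}+\sum_{j\notin B}\frac{d_j}a\sum_{i\in A}M_{ij}^2\le\gamma_{a,b}+\frac{4s\lambda\log(ea)}{\sqrt a}+2a\nu.$$

If $a\le s^{1/4}$, we use the first term of (2.1) and $\log(ep/b)\le\lambda\log(ea)$ to get

$$\gamma_{a,b}\le2s\lambda a^{-1/2}\log^2(ea)+s^{3/4}L^4+a\nu.$$

If $a>s^{1/4}$, the second term of (2.1) gives $\gamma_{a,b}\le2s^{7/8}L^6+a\nu$. In both cases,

$$|Mw_a|^2\lesssim s\lambda a^{-1/3}+s^{7/8}L^6+a\nu.$$

There are $O(L)$ pieces, and the first and last terms vary geometrically in $a$. Therefore

$$\Big(\sum_a|Mw_a|\Big)^2\lesssim s\lambda/\rho+s^{7/8}L^8+h\nu.$$

Finally, $s^{7/8}\le(s\wedge p)^{147/160}$ and $s\wedge p\ge\sqrt p$, so $s^{7/8}L^8\lesssim s\wedge p\le\psi$. With Step 3, this proves (A.9). $\blacksquare$

### Proof of Theorem 3.1

Work on the event $\Sigma_0\in\mathcal C$ of Lemma 3.2. By (2.3), $\|\hat\Sigma^-\|_0\le\|\Sigma_0^-\|_0$. Hence $\Delta=\hat\Sigma-\Sigma_0$ satisfies $\|\Delta^-\|_0\le2s$, and also $\|\Delta\|\le\kappa$.

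For every pair $(a,b)$ we have $n\|\Delta\|_{a,b}^2\lesssim\gamma_{a,b}$. This follows from (2.2) if $\gamma_{a,b}\le n$, and from $\|\Delta\|\le\kappa$ otherwise. Also $\|\Delta^+\|\le\|\Delta\|_{1,1}\le\|\Delta\|_{a,b}$. So for a suitable $c$, the matrix $M=c\sqrt n\,\Delta^-$ satisfies the hypotheses of Lemma 3.3, and

$$n\|\Delta\|^2\lesssim k+\|M\|^2.\tag{A.10}$$

Everything so far holds for all $x\ge3$.

Now let $x\le3L$, so that $k\lesssim L$ and $\nu\lesssim L^9$. We have $\|M\|^2\le\|M\|_F^2\le2sk\lesssim sL$, and $\|M\|^2\le\gamma_{p,p}\lesssim pL^2$. Lemma 3.3 with $h=\min(p,\lceil s^{2/3}\rceil)$ gives $\|M\|^2\lesssim\psi+s^{2/3}L^9$. These three bounds and (A.10) prove the operator norm statement.

For the Frobenius norm, we claim that $\|M\|_F^2\lesssim s\log(ep^2/s)$. If $s\le p^{3/2}$, this follows from $\|M\|_F^2\le2sk$. If $s>p^{3/2}$, it follows from (A.8) with $a=p$, because $p\nu\lesssim s$.

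The diagonal entries of $\hat\Sigma$ and $\Sigma_0$ lie in $[1/\kappa,\kappa]$. Thus, for $i\ne j$,

$$|\hat R_{ij}-R_{0ij}|\lesssim|\Delta_{ij}|+|\Sigma_{0ij}|\,\|\Delta^+\|.$$

Since $\|\Sigma_0^-\|_F^2\le\kappa^2(s\wedge p)$, we conclude that

$$n\|\hat R-R_0\|_F^2\lesssim\|M\|_F^2+(s\wedge p)L\lesssim s\log(ep^2/s).\qquad\blacksquare$$

### Proof of Theorem 3.2

*Step 1: a reduction.* Call a mean zero vector $Y$ of dimension at most $p$, with covariance matrix $\Gamma$, *admissible* if

$$\mathbb P(|Y_i|>t)\le2e^{-t^2/2}\ \text{ for all } i \text{ and } t\ge0,\qquad\|\Gamma\|\le2,\qquad\|\Gamma^-\|_0\le s.$$

Pad $Y$ with zeros to dimension $p$, and define $\eta>0$ by $1-2\eta=1/\min(\tau,\kappa)$. Let $X$ be standard normal with probability $1-2\eta$, equal to $Y$ with probability $\eta$, and zero otherwise.

Then $\Sigma_0=(1-2\eta)I+\eta\Gamma$ has spectrum in $[1-2\eta,1]$, and $\mathbb P(|X_i|>t)\le e^{-t^2/2}$. So A0–A2 hold. A sample of $X$ can be simulated from a sample of $Y$. It therefore suffices to prove lower bounds for randomized estimators of $\Gamma$ over admissible laws.

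*Step 2: the bound $\psi$.* Let $a,m,d$ be positive integers with $d\le m$ and $a(m+1)\le p$. Put $\ell=\log(ea)$.

There is a set $\mathcal V\subset\{0,\pm1\}^m$ of at least two vectors, each with exactly $d$ non-zero entries, such that

$$|v-v'|^2\ge cd\ \text{ for } v\ne v',\qquad\log|\mathcal V|\ge cd\log(em/d).$$

For $d\le m/8$ this is the sparse Varshamov–Gilbert bound [Massart (2007), Lemma 4.10]. For larger $d$, pack sign vectors on $d$ fixed coordinates.

Let $\epsilon>0$ satisfy $d\epsilon^2\le1/4$. For $v\in\mathcal V\cup\{0\}$, put

$$A_v=\begin{pmatrix}0&v^T\\v&0\end{pmatrix}.$$

Take independent $N\sim\mathcal N(0,I_{m+1}+\epsilon A_v)$ and $\xi\sim\mathrm{Bernoulli}(1/(a\ell))$. Let $P_v$ be the law of

$$Y=\sqrt\ell\,\xi\,\big(\operatorname{sign}(N)\otimes\mathbf 1_a\big).$$

Thus each sign is repeated $a$ times, and $Y$ is non-zero with probability $1/(a\ell)$. The tail condition holds because $1/(a\ell)\le2e^{-\ell/2}$. By the arcsine formula for Gaussian signs,

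$$\Gamma_v=\Big(I_{m+1}+\tfrac2\pi\arcsin(\epsilon)A_v\Big)\otimes\frac{\mathbf 1_a\mathbf 1_a^T}a.$$

Hence $\|\Gamma_v\|\le2$, and $\|\Gamma_v-\Gamma_{v'}\|\gtrsim\epsilon\sqrt d$ for $v\ne v'$. The law is admissible provided that

$$(m+1)a(a-1)+2da^2\le s.\tag{A.11}$$

By convexity and data processing,

$$\mathrm{KL}(P_v\|P_0)\le\frac{-\log(1-d\epsilon^2)}{2a\ell}\le\frac{d\epsilon^2}{a\ell}.$$

Choose $d\epsilon^2=c_0\min\{1,\ a\ell d\log(em/d)/n\}$. For small $c_0$, the divergences of the $n$-fold products are at most $(\log|\mathcal V|)/100$. Under this condition, Theorem 2.5 of Tsybakov (2009) says that every estimator errs by at least half the minimal separation with probability at least $1/4$, under one of these laws. As $1/4>e^{-3}$,

$$\mathcal R_x^2\gtrsim\min\{1,\ a\log(ea)\,d\log(em/d)/n\}.$$

If $s\le4p$, take $a=1$, $m=p-1$ and $d=\min(\lfloor s/2\rfloor,p-1)$. Then (A.11) holds and $d\log(em/d)\gtrsim\psi$.

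If $s>4p$, take $a=\lfloor s/(4p)\rfloor\le p/4$ and $m=d=\lfloor p/a\rfloor-1$. The left side of (A.11) is at most $3pa\le s$. Also $ad\ge p/2$ and $\log(ea)\gtrsim\log(es/p)$.

In both cases,

$$\mathcal R_x^2\gtrsim\min\{1,\psi/n\}.\tag{A.12}$$

*Step 3: a family built from Hadamard vectors.* We perturb one eigenvalue through a sparse set of small entries. The random support plays the same role as in lower bounds for sparse linear functionals [Collier et al. (2017)] and in Cai and Zhou (2012).

Let $V=\mathbb F_2^j$ have $m=2^j\le p$ elements. For $\omega\in V$, let $\chi_\omega=((-1)^{\langle\omega,i\rangle})_{i\in V}$. These vectors are orthogonal, and $|\chi_\omega|^2=m$. Let $\Omega$ be a subspace of $V$ with $|\Omega|\le\sqrt m$, and let $1\le\ell\le\max(1,\log m)$. Put $\alpha_\omega=\ell$ on $\Omega$ and $\alpha_\omega=1$ elsewhere.

For $f:V\to[-1,1]$, define the law $Q_f$ as follows. Each of the two points $\pm\sqrt{\alpha_\omega}\chi_\omega$ has mass $(1+f(\omega))/(4m\alpha_\omega)$, and the remaining mass is at zero. Its covariance matrix is

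$$\Gamma_f=\frac1{2m}\sum_\omega(1+f(\omega))\chi_\omega\chi_\omega^T,$$

with eigenvalues $(1+f(\omega))/2\le1$. The tail condition is trivial for $t<1$. For $t\ge1$ it follows from $|Y_i|\le\sqrt\ell$ and $\mathbb P(|Y_i|>1)\le|\Omega|/m\le m^{-1/2}$.

For $z\in\Omega$, $0<r\le1$ and a set $D\subset V$ of size $d$, let

$$f_{z,D}(\omega)=\frac rd\,\chi_{\omega+z}^T\mathbf 1_D.$$

Then $f_{z,D}(z)=r$. An off-diagonal entry $(i,i')$ of the corresponding covariance matrix vanishes unless $i+i'\in D$. So the law is admissible if $md\le s$.

Let $\bar Q_z$ be the average of $Q_{f_{z,D}}^{\otimes n}$ over all $D$ of size $d$, and put $\beta=nr^2/(2d^2)$. We claim that

$$\mathrm{KL}(\bar Q_z\|Q_0^{\otimes n})\le\begin{cases}\beta+\dfrac{\beta d^2}{m\ell}+\dfrac{\beta^2d^2}m,&\text{if }\beta\le1,\\[2mm]\beta+\beta m/\ell,&\text{if }d=m.\end{cases}\tag{A.13}$$

To prove this, let

$$H=\frac1m\sum_\omega\alpha_\omega^{-1}\chi_\omega\chi_\omega^T=I-(1-1/\ell)\Pi,$$

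where $\Pi$ averages over the cosets of $\Omega^\perp$. For every $D'$ of size $d$, the vector $y=H\mathbf 1_{D'}$ satisfies

$$\|y\|_\infty\le1,\qquad\sum_iy_i=d/\ell,\qquad|y|^2\le d.\tag{A.14}$$

Let $f=f_{z,D}$ and $f'=f_{z,D'}$, and note that $\alpha_{\omega+z}=\alpha_\omega$. The mass at zero is at least $1/2$ under $Q_0$. Under $Q_f$ it changes by $-\frac r{2d}(H\mathbf 1_D)_0$, which is at most $r/(2d)$ in absolute value. Hence

$$0\le\int\frac{dQ_f\,dQ_{f'}}{dQ_0}\le1+\frac{r^2}{2d^2}\big(\mathbf 1_D^TH\mathbf 1_{D'}+1\big).$$

For independent uniform $D$ and $D'$, it follows that

$$1+\chi^2(\bar Q_z\|Q_0^{\otimes n})\le e^\beta\,\mathbb E\exp(\beta\mathbf 1_D^TH\mathbf 1_{D'}).$$

If $d=m$, the last exponent equals $\beta m/\ell$. If $\beta\le1$, fix $D'$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [Hoeffding (1963), Theorem 4]. Using (A.14) and $e^t\le1+t+t^2$ for $|t|\le1$, we get

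$$\mathbb E_D\exp\Big(\beta\sum_{i\in D}y_i\Big)\le\Big(\frac1m\sum_ie^{\beta y_i}\Big)^d\le\exp\Big(\frac{\beta d^2}{m\ell}+\frac{\beta^2d^2}m\Big).$$

Since $\mathrm{KL}\le\log(1+\chi^2)$, this proves (A.13).

*Step 4: the bound $\Psi_1$.* For $j\in\{1,9\}$ we have

$$\Psi_j\asymp\psi\qquad\text{if }s\le p^{5/4}\text{ or }s^{2/3}L^j\le pL.\tag{A.15}$$

Indeed, $\psi\le(s\wedge p)L$, so $\Psi_j\ge\psi$ always. For the reverse inequality there are three cases.

- If $s\le\sqrt p$, then $sL\le2\psi$.
- If $\sqrt p\le s\le p^{5/4}$, then $s^{2/3}L^j\le(s\wedge p)^{5/6}L^j\lesssim\psi$.
- If $s\ge p^{5/4}$, then $pL\le4\psi$.

By (A.12) and (A.15), the theorem holds when $s\le p^{3/2}$. By (A.12) it also holds when $p$ is bounded. So let $s>p^{3/2}$ and let $p$ be large.

Let $m=2^j$ be the largest power of two not exceeding $\min(p,s^{2/3}/L)$. Then $m\ge p/(2L)$. Take

$$\ell=\log m,\qquad|\Omega|=2^{\lfloor j/2\rfloor},\qquad d=\lfloor\sqrt{mL^3}\rfloor,\qquad r^2=\min\{1,c_0mL^2/n\}.$$

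Then $d\le m$ and $md\le(mL)^{3/2}\le s$. Also $\ell\asymp\log|\Omega|\asymp L$, $\beta\le2c_0/L$ and $\beta d^2/m\le c_0L^2/2$. For small $c_0$, (A.13) shows that all the divergences are at most $Cc_0L$.

Draw $z$ and $D$ uniformly and independently. Given an estimator $\hat\Gamma$, let $\hat z$ maximize $\chi_\omega^T\hat\Gamma\chi_\omega$ over $\omega\in\Omega$. For small $c_0$ and large $p$, Fano's inequality gives

$$\mathbb P(\hat z=z)\le\frac{Cc_0L+\log2}{\log|\Omega|}\le\frac14.$$

For $\omega\ne z$, the entries of $\chi_{\omega+z}$ sum to zero. By Hoeffding's inequality, $f_{z,D}(\omega)\le r/2$ for all $\omega\ne z$, except with probability at most $me^{-d/8}\le1/4$. When this holds, the eigenvalue at $z$ exceeds all the others by at least $r/4$. Then $\|\hat\Gamma-\Gamma_{f_{z,D}}\|<r/8$ forces $\hat z=z$.

So the error is at least $r/8$ with probability at least $1/2$, and $\mathcal R_x^2\gtrsim\min\{1,mL^2/n\}$. Since $\Psi_1\le\psi+2mL^2$, this and (A.12) complete the proof. $\blacksquare$

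### Proof of Corollary 3.1

In the first two ranges, (A.15) gives $\Psi_1\asymp\Psi_9\asymp\psi$. If $s\ge(pL)^{3/2}$, then $\Psi_1=\Psi_9=pL^2$. For any other $s$, either $s\le p^{5/4}$ and (A.15) applies, or $pL/4\le\Psi_1\le\Psi_9\le pL^2$. Now apply Theorems 3.1 and 3.2. $\blacksquare$

### Proof of Theorem 3.3

*Upper bound.* The sparsity statement, the bound $\|\Delta\|\le\kappa$ and (A.10) were proved for all $x\ge3$. Apply Lemma 3.3 with $h=\lceil h_x\rceil$. We have $k\le\nu\lesssim L^9+Lx$. If $h<p$, then $h^3\ge s^2/x$, so $Ls^2/h^2\le hLx$. This gives the stated bound.

*Lower bound.* In view of (A.12), it suffices to show $\mathcal R_x^2\gtrsim\min\{1,h_xx/n\}$. Use Step 3 of the proof of Theorem 3.2 with $\Omega=\{0\}$ and $\ell=1$. Let $m$ be the largest power of two not exceeding $h_x$, and put

$$d=\min(m,\lfloor s/m\rfloor)\ge1,\qquad r^2=\min\{1,mx/(8n)\}.$$

Then $md\le s$ and $\beta d^2/m\le x/16$.

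If $d=m$, the divergence in (A.13) is at most $x/8$. If $d<m$, then $m>\sqrt s$, and hence $m^3\le s^2/x$. In that case $d^2\ge s^2/(4m^2)\ge mx/4$, so $\beta\le1/4$ and the divergence is at most $1/4+x/16+x/64$. In both cases it is at most $x/2$.

By the Bretagnolle–Huber inequality [Tsybakov (2009), Lemma 2.6], the two error probabilities of any test between $Q_0^{\otimes n}$ and $\bar Q_0$ sum to at least $\frac12e^{-x/2}$. This exceeds $2e^{-x}$ because $x\ge3$.

Every covariance matrix in the mixture $\bar Q_0$ is at distance $r/2$ from $\Gamma_0$. An estimator whose error is below $r/4$ with probability at least $1-e^{-x}$, under every admissible law, would therefore give a test with error sum at most $2e^{-x}$. This is impossible, so $\mathcal R_x\gtrsim r$. Since $m>h_x/2$, the proof is complete. $\blacksquare$
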